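\documentclass[11pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\gap}{\operatorname{Gap}^\star}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}

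\title{On the Optimal Exponent of LP Sharpness in the Matrix-Vector Complexity of Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for linear programming (LP) access the constraint matrix through matrix-vector products. Xiong and Freund bounded the number of products used by the restarted primal-dual hybrid gradient method (PDHG) in terms of the LP sharpness $\mu$ and the Limiting Error Ratio, and asked whether one of the two measures can replace the other. We determine how the complexity of the problem itself depends on $\mu$. For LP instances with unique optimal solutions whose constraint matrix and optimal basis are well conditioned, the optimal number of products is $\mu^{-2/3}$, up to logarithmic factors. The upper bound is dimension-free and is polynomially smaller than the order $\mu^{-1}$ that restarted PDHG needs on the same class. The lower bound holds for all randomized algorithms, on instances whose Limiting Error Ratios are at most $4$. Hence no method based on matrix-vector products can dispense with LP sharpness, and a slow basis-identification stage is unavoidable in the worst case.
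\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the linear program (LP)
\begin{equation}\label{eq:lp}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge 0\ ,
\end{equation}
where $A\in\R^{m\times n}$ and $0<m<n$. Projecting $c$ onto the null space of $A$ does not change the optimal solutions. We adopt this normalization, and we work in the generic setting studied in \cite{XFrelation,Xiong}.

\begin{assumption}\label{ass}
The rows of $A$ are linearly independent, $Ac=0$, and both \eqref{eq:lp} and its dual have a unique optimal solution.
\end{assumption}

Let $q:=A^\top(AA^\top)^{-1}b$, $V_p:=q+\operatorname{Null}(A)$ and $V_d:=c+\operatorname{Im}(A^\top)$. In the symmetric form of Todd and Ye \cite{TY}, the two problems read
\begin{equation}\tag{PD}
\min\{c^\top x: x\in\calF_p:=V_p\cap\R^n_+\}\ ,\qquad \max\{-q^\top s: s\in\calF_d:=V_d\cap\R^n_+\}\ .
\end{equation}
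Their solutions are denoted by $x^\star$ and $s^\star$. By uniqueness and strict complementarity, the support $\calB$ of $x^\star$ indexes a nonsingular $m\times m$ submatrix $B$ of $A$, and the support $\calN$ of $s^\star$ is the complement of $\calB$.

Xiong and Freund \cite{XFguarantees} bound the iteration count of restarted PDHG using the LP sharpness $\mu$ and the Limiting Error Ratio. Their bound is linear in $1/\mu$, up to a logarithm. In \cite{XFrelation} they ask whether one of the two measures can stand in for the other. They show that the error ratio is controlled by $1/\mu$, and they give a three-variable example in which $1/\mu$ is not controlled by the error ratio. A three-variable LP is easy to solve, however. The example therefore leaves open whether poor sharpness makes an LP hard, or merely slows down PDHG.

We study this question in the \emph{matrix-vector model}. An algorithm is given $b$ and $c$ and may adaptively request products $Av$ and $A^\top y$. It may be randomized, and only products are counted. Let $\kappa$ be the condition number of $A$ and let $\chi:=\|B^{-1}A\|$. The number $\chi$ is an upper bound on both Limiting Error Ratios and on the relative distance to optima $D$; see Section~\ref{sec:measures}. We prove the following.
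\begin{enumerate}
\item The optimal basis can be found with $\kappa\big(\chi^{5/3}(D/\mu)^{2/3}+\chi^3\big)$ products, up to logarithmic factors (Theorem~\ref{thm:upper}).
\item Every randomized algorithm needs $\Omega\big(\mu^{-2/3}/\ln^2(1/\mu)\big)$ products, even when $\kappa=1$ and $\chi\le4$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus, when the other condition measures are bounded, the exponent of $1/\mu$ is exactly $2/3$. For restarted PDHG it is $1$. We do not claim a better running time, because our algorithm solves an explicit auxiliary problem between products. Nor do we claim that the powers of $\chi$ are optimal.

Other guarantees for PDHG use Hoffman constants \cite{AHLL,LY}, level-set geometry \cite{XFlevel}, or the optimal tableau \cite{Xiong}. In particular, Xiong \cite{Xiong} separates a basis-identification stage, whose bound is nearly linear in the reciprocal of the sharpness, from a local stage governed by $\|B^{-1}\|\|A\|$. The method of \cite{CHTV} avoids sharpness, at the price of polynomial dependence on the dimension and on a circuit imbalance measure that involves all bases. The lower bounds of \cite{AHLL} (for span-respecting methods) and \cite{DEM} (for randomized methods) come from ill-conditioned linear systems, and do not apply when $A$ and $B$ are well conditioned.

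The closest work in the same model concerns games. Karmarkar, O'Carroll and Sidford \cite{KOS} solve simplex-based matrix games to accuracy $\eps$ with about $\eps^{-2/3}$ products. Matching lower bounds are due to Kornowski and Shamir \cite{KS} for deterministic algorithms and to Wu and Fang \cite{WF} for randomized ones; see \cite{DK} for packing and covering problems. A direct reduction of \eqref{eq:lp} to a simplex game involves the $\ell_1$ norms of the solutions, which can exceed their Euclidean norms by a factor of order $\sqrt n$, so it does not give Theorem~\ref{thm:upper}. We do borrow from \cite{KOS} the idea of treating a learned low-rank part of the matrix implicitly.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $u\circ v$ for the entrywise product. The extreme singular values of $A$ are $\lambda_{\min}$ and $\lambda_{\max}$, so $\kappa=\lambda_{\max}/\lambda_{\min}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

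\paragraph{Organization.} Section~\ref{sec:measures} defines the condition measures. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and can be read independently. Section~\ref{sec:pdhg} draws the consequences for restarted PDHG.

\section{Three Local Condition Measures for LP}\label{sec:measures}

We state the first two measures in the form that they take under Assumption~\ref{ass}.

\begin{definition}[Limiting Error Ratio, \cite{XFguarantees}]
The primal Limiting Error Ratio is
\[
\theta_p^\star:=\limsup_{x\to x^\star,\ x\in V_p\setminus\calF_p}\frac{\dist(x,\calF_p)}{\dist(x,\R^n_+)}\ ,
\]
and $\theta_d^\star$ is defined in the same way from $s^\star$, $V_d$ and $\calF_d$.
\end{definition}

\begin{definition}[LP sharpness, \cite{XFguarantees}]
The LP sharpness is $\mu:=\min\{\mu_p,\mu_d\}\in(0,1]$, where
\[
\mu_p:=\inf_{x\in\calF_p\setminus\{x^\star\}}\frac{c^\top(x-x^\star)}{\|c\|\,\|x-x^\star\|}\ ,\qquad
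\mu_d:=\inf_{s\in\calF_d\setminus\{s^\star\}}\frac{q^\top(s-s^\star)}{\|q\|\,\|s-s^\star\|}\ .
\]
\end{definition}

The third measure is the norm $\chi=\|B^{-1}A\|$ of the optimal tableau, as in \cite{Xiong}. We also use the relative distance to optima $D:=\max\{\|x^\star\|/\|q\|,\ \|s^\star\|/\|c\|\}$.

Let $T:=B^{-1}A_{\calN}$. In the coordinates $(\calB,\calN)$ we have $\operatorname{Null}(A)=\{(-Tv,v)\}$ and $\operatorname{Im}(A^\top)=\{(v,T^\top v)\}$. Since $\chi^2=1+\|T\|^2$, this gives
\begin{equation}\label{eq:chi}
\|v\|\le\chi\|v_\calN\|\ \text{ for }v\in\operatorname{Null}(A)\ ,\qquad \|v\|\le\chi\|v_\calB\|\ \text{ for }v\in\operatorname{Im}(A^\top)\ .
\end{equation}

\begin{lemma}\label{lem:measures}
Under Assumption~\ref{ass} we have $\theta_p^\star,\theta_d^\star\le\chi$ and $1\le D\le\chi$. Moreover,
\[
\mu_p\|c\|\le\min_{j\in\calN}s_j^\star\le\chi\mu_p\|c\|\ ,\qquad \mu_d\|q\|\le\min_{i\in\calB}x_i^\star\le\chi\mu_d\|q\|\ .
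\]
\end{lemma}

\begin{proof}
We treat the primal side; the dual side is symmetric. For $x\in V_p$ near $x^\star$, let $\hat x\in V_p$ be the point whose nonbasic part is the positive part of $x_\calN$. It is feasible because $x^\star_\calB>0$, and $\|\hat x-x\|\le\chi\dist(x,\R^n_+)$ by \eqref{eq:chi}. Next, $q$ is the least-norm point of $V_p$ and $x^\star_\calB=B^{-1}Aq$, so $\|q\|\le\|x^\star\|\le\chi\|q\|$.

Finally, every $x\in\calF_p$ satisfies $c^\top(x-x^\star)=(s^\star)^\top x$ and $\|x-x^\star\|\le\chi\|x_\calN\|_1$. This gives the upper bound on $\min_js^\star_j$. The lower bound follows by moving along the edge on which $x_j$ is the only positive nonbasic variable.
\end{proof}

\section{An Upper Bound with Exponent $2/3$}\label{sec:upper}

This section proves our first main result.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds, and let $\Lambda:=\ln(3\chi/\mu)$. There is a randomized algorithm that, given $\lambda_{\min},\lambda_{\max},\chi,D$ and $\mu$, outputs $\calB$ with probability at least $9/10$ using
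\begin{equation}\label{eq:upper}
O\Big(\kappa\Big(\chi^{5/3}\Big(\frac D\mu\Big)^{2/3}+\chi^3\Big)\Lambda^6\Big)
\end{equation}
products. For $\eps\in(0,1)$, a further $O(\kappa\chi\ln(2\chi/\eps))$ products give $x$ and $s$ with $\|x-x^\star\|\le\eps\|x^\star\|$ and $\|s-s^\star\|\le\eps\|s^\star\|$.
\end{theorem}

The five input numbers may be replaced throughout by bounds on them: lower bounds for $\lambda_{\min}$ and $\mu$, and upper bounds for the rest.

The proof rests on the observation that good conditioning of the optimal basis can be expressed as a \emph{convex} constraint on the solution. If we impose this constraint on an approximate solution, then the exact solution lies near a known linear image of a small $\ell_1$ ball. In that geometry only a few directions are slow. We detect them during the iteration and stop penalizing movement along them. This halves the radius of the ball, and we repeat.

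\subsection{Symmetric reformulation and certificates}

Define the parameters
\[
\xi:=\frac{\mu}{3D},\quad \nu:=\frac1{4\chi^2},\quad \delta:=\frac{\nu}{8\ln(12n)},\quad \eta:=\frac{\delta^2\xi^2}{1000},\quad
\ell:=\lceil\delta^{-1/2}\rceil,\quad k:=\big\lceil\max\{\delta^{-1/3}\xi^{-2/3},\,2/\delta\}\big\rceil .
\]
We use two standard facts about polynomials; see \cite{SV}.
\begin{itemize}
\item[(A1)] For $0<t_0\le t_1$ there is a polynomial $p$ of degree $O(\sqrt{t_1/t_0}\,\ln(1/\eta))$ with $p(0)=1$ and $0\le p\le\eta$ on $[t_0,t_1]$.
\item[(A2)] For $t_1\ge1$ there is a polynomial $p$ of degree $O(\sqrt{t_1}\ln(1/\eta))$ with $|p(t)^2-\exp(-t)|\le\eta$ on $[0,t_1]$.
\end{itemize}

Take $p$ from (A1) for $[\lambda_{\min}^2,\lambda_{\max}^2]$ and put $P:=p(A^\top A)$. Then $0\preceq P\preceq I$, and $P$ is within $\eta$ of the projector onto $\operatorname{Null}(A)$. The vector $\tilde q:=(I-P)q$ is a polynomial in $A^\top A$ applied to $A^\top b$, so it can be computed. Multiply $b$ and $c$ by positive scalars so that $\|\tilde q\|=\|c\|=1/(2D)$. By Lemma~\ref{lem:measures}, the vector $w^\star:=(x^\star,s^\star)$ then has norm at most $1$, and each of its $n$ positive entries is at least $\xi$. In particular $n\le\xi^{-2}$, so $\ln(1/\eta)=O(\Lambda)$.

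On $\R^{2n}$ let $J(x,s):=(s,x)$, and define
\[
H:=\begin{pmatrix}I-P&0\\0&P\end{pmatrix},\qquad f:=(\tilde q,c),\qquad K:=J(I-2H),\qquad F(w):=Kw+2Jf\ .
\]
A product with $H$ or $K$ costs $O(\kappa\Lambda)$ products with $A$ or $A^\top$. The matrix $K$ is skew-symmetric, $\|K\|\le1$, and $\|Hw^\star-f\|\le\eta$.

Let $\gap(w):=(Jw^\star)^\top w$. This is nonnegative for $w\ge0$ and vanishes at $w^\star$. Since $F(w^\star)=Jw^\star-2J(Hw^\star-f)$, skew-symmetry gives
\begin{equation}\label{eq:mono}
F(w)^\top(w-w^\star)=F(w^\star)^\top(w-w^\star)\ \ge\ \gap(w)-4\eta\qquad\text{whenever }\|w\|\le1\ .
\end{equation}

For $w\ge0$ define $\psi(w):=\min\{Jw/\xi,\,e\}$ entrywise, and for $\pi\in[0,1]^{2n}$ define $G(\pi):=H+\diag(\pi)$. The entries of $\psi$ are concave, and
\begin{equation}\label{eq:psi}
\xi\,\psi(w)^\top w^\star\le\gap(w)\ ,\qquad G(\psi(w^\star))\succeq\nu I\ .
\end{equation}
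The first inequality is immediate. For the second, note that $\pi^\star:=\psi(w^\star)$ is the indicator of the zero entries of $w^\star$. Let $H_0$ be the projector onto $\operatorname{Im}(A^\top)\times\operatorname{Null}(A)$. By \eqref{eq:chi}, every $v$ satisfies $\|v-H_0v\|\le\chi(\|\pi^\star\circ v\|+\|H_0v\|)$. Hence $\|v\|^2\le3\chi^2\,v^\top(H_0+\diag(\pi^\star))v$, and it remains to use $\|H-H_0\|\le\eta$.

\begin{definition}
A vector $\pi\in[0,1]^{2n}$ is a \emph{$\rho$-certificate} if $G(\pi)\succeq\delta I$ and $\pi^\top w^\star\le\rho$.
\end{definition}

Given a $\rho$-certificate, (A1) provides a polynomial $E$ in $G(\pi)$ of degree $O(\ell\Lambda)$ with $\|I-EG(\pi)\|\le\eta$. It is symmetric and $\|E\|\le2/\delta$. Expanding $EG(\pi)w^\star$ gives
\begin{equation}\label{eq:rep}
w^\star=Ef+E(\pi\circ w^\star)+r\ ,\qquad\|\pi\circ w^\star\|_1\le\rho\ ,\qquad\|r\|\le3\eta/\delta\ .
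\end{equation}

\subsection{One phase of the algorithm}

The basic step is a variant of Tseng's forward-backward-forward step \cite{Tseng} that is free to move along a given subspace. Let $\Phi(a):=\frac12\|a-w^\star\|^2$.

\begin{lemma}\label{lem:step}
Let $U$ be a subspace on which $K$ is known, and let $\calC$ be a closed convex subset of the unit ball that contains $w^\star$. Given $a\in\R^{2n}$, two products with $K$ suffice to find $w\in\calC$ and $a'\in a+U^\perp$ with
\[
\gap(w)\le\Phi(a)-\Phi(a')+4\eta\ .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto $U^\perp$. The skew-symmetric matrix $K-\Pi K\Pi$ is determined by the restriction of $K$ to $U$. After one product, the monotone affine map
\[
\tilde F(w):=F(a)+(K-\Pi K\Pi+\Pi)(w-a)
\]
is therefore explicit. Let $w\in\calC$ satisfy $\tilde F(w)^\top(w'-w)\ge0$ for all $w'\in\calC$. Such a point exists because $\calC$ is compact and convex, and finding it takes no products.

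Put $v:=\Pi(w-a)$, $d:=v-\Pi Kv$ and $a':=a+d$. Then $\tilde F(w)=F(w)+d$. Skew-symmetry gives $d^\top(w-a)=\|v\|^2$ and $\|d\|^2\le2\|v\|^2$. Taking $w'=w^\star$, we obtain
\[
F(w)^\top(w-w^\star)\le d^\top(w^\star-w)\le d^\top(w^\star-a)-\tfrac12\|d\|^2=\Phi(a)-\Phi(a')\ .
\]
Now apply \eqref{eq:mono}.
\end{proof}

A \emph{phase} takes a matrix $E$ as input. In the first phase $E=0$. In each later phase $E$ comes from the certificate produced by the previous one. Set $\tau:=\xi\ell k/4$, $a_0:=Ef$ and $S:=\emptyset$. The phase runs the following rounds $t=1,2,\dots$ until the weights $\alpha_t$ sum to $k$.
\begin{enumerate}
\item Let $Y_{t-1}:=(\delta k)^{-1}\sum_{i<t}\alpha_iG(\psi(w_i))$, so that $0\preceq Y_{t-1}\preceq(2/\delta)I$. By (A2), choose a polynomial $Z$ in $Y_{t-1}$ with $\|Z^2-\exp(-Y_{t-1})\|\le\eta$. Draw fresh standard Gaussian vectors $g_1,\dots,g_L$, compute $v_j:=Zg_j$, and let
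\[
\calC_t:=\Big\{w\ge0:\ \|w\|\le1,\ \ \sum_jv_j^\top G(\psi(w))v_j\ge\nu\sum_j\|v_j\|^2\Big\}\ .
\]
\item Starting from $a_{t-1}$, apply Lemma~\ref{lem:step} $\ell$ times in succession, with $\calC=\calC_t$ and $U=\operatorname{span}\{Ee_i:i\in S\}$. Let $w_t$ be the average of the $\ell$ points $w$, and let $a'_t$ be the last point $a'$.
\item Let $\alpha_t$ be the largest number in $[0,\min\{1,k-\sum_{i<t}\alpha_i\}]$ for which the point $a_t:=a_{t-1}+\alpha_t(a'_t-a_{t-1})$ satisfies $\|E(a_t-a_0)\|_\infty\le\tau$.
\item Add to $S$ every new index $i$ with $|(E(a_t-a_0))_i|=\tau$, and compute $Ee_i$ and $KEe_i$.
\end{enumerate}
The output is $\pi':=k^{-1}\sum_t\alpha_t\psi(w_t)$. The set $\calC_t$ is convex because $\psi$ is concave, and it contains $w^\star$ by \eqref{eq:psi}, whatever the samples are. Thus Step 2 is well defined and $w_t\in\calC_t$.

The next two lemmas verify the two properties of a certificate. Let $\rho_0:=1/(\xi\ell k)$.

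\begin{lemma}\label{lem:halve}
The first phase has $k$ rounds, and its output satisfies $(\pi')^\top w^\star\le\rho_0$. A phase that starts from a $\rho$-certificate with $\delta\xi/8\le\rho\le\rho_0$ has $|S|\le128k$ and at most $129k+1$ rounds, and its output satisfies $(\pi')^\top w^\star\le\rho/2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} gives $\ell\gap(w_t)\le\Phi(a_{t-1})-\Phi(a'_t)+4\ell\eta$. Multiply by $\alpha_t$, use the convexity of $\Phi$, and sum over the rounds. With $\Delta_t:=a_t-a_0$ this yields, for every $t$,
\begin{equation}\label{eq:regret}
0\le\ell\sum_{i\le t}\alpha_i\gap(w_i)\le\Delta_t^\top(w^\star-a_0)-\tfrac12\|\Delta_t\|^2+4\ell k\eta\ .
\end{equation}
In the first phase $a_0=0$ and all weights equal $1$. The right-hand side is at most $\frac12+4\ell k\eta\le1$, and the claim follows from \eqref{eq:psi}.

In a later phase, \eqref{eq:rep} and $\|E\Delta_t\|_\infty\le\tau$ give
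\[
\Delta_t^\top(w^\star-a_0)\le\tau\rho+\|r\|^2+\tfrac14\|\Delta_t\|^2\ .
\]
Also $\|r\|^2+4\ell k\eta\le\ell k\delta\xi^2/32\le\tau\rho$. The right-hand side of \eqref{eq:regret} is therefore at most $2\tau\rho-\frac14\|\Delta_t\|^2$. This has two consequences. First, $(\pi')^\top w^\star\le2\tau\rho/(\xi\ell k)=\rho/2$ by \eqref{eq:psi}. Second, $\|\Delta_t\|^2\le8\tau\rho$ for every $t$.

Once an index $i$ enters $S$, all later moves are orthogonal to $Ee_i$, so $|(E\Delta_t)_i|$ stays equal to $\tau$. Hence $|S|\tau^2\le\|E\Delta_t\|^2\le32\tau\rho/\delta^2$, and
\[
|S|\le\frac{32\rho_0}{\delta^2\tau}=\frac{128}{(\delta\xi\ell k)^2}\le\frac{128}{\delta\xi^2k^2}\le128k\ .
\]
Every round except the last either has $\alpha_t=1$ or enlarges $S$. This bounds the number of rounds.
\end{proof}

Call a round \emph{accurate} if $\frac12\tr(WZ^2)\le L^{-1}\sum_jv_j^\top Wv_j\le2\tr(WZ^2)$ for each of the $2n+2$ matrices $W=I$, $W=H$ and $W=e_ie_i^\top$. By the tail bounds for Gaussian quadratic forms \cite[Lemma 1]{LM}, conditionally on the past, a round fails to be accurate with probability at most $(4n+4)\exp(-L/16)$. The following is a matrix multiplicative weights argument in the style of \cite{AK}.

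\begin{lemma}\label{lem:valid}
If every round of a phase is accurate, then $G(\pi')\succeq\delta I$.
\end{lemma}

\begin{proof}
Write $G_t:=G(\psi(w_t))$, $\beta_t:=\alpha_t/(\delta k)$ and $\Psi_t:=\tr\exp(-Y_t)$. The matrix $G_t$ is a nonnegative combination of $H$ and the $e_ie_i^\top$. So accuracy and $w_t\in\calC_t$ imply $\tr(G_tZ^2)\ge\frac\nu4\tr(Z^2)$, and hence
\[
\tr\big(G_t\exp(-Y_{t-1})\big)\ge\tfrac\nu4\Psi_{t-1}-6n\eta\ .
\]
Since $k\ge2/\delta$, we have $0\preceq\beta_tG_t\preceq I$, so $\exp(-\beta_tG_t)\preceq I-\beta_tG_t/2$. The Golden--Thompson inequality now gives
\[
\Psi_t\le(1-\beta_t\nu/8)\Psi_{t-1}+3n\eta\beta_t\ .
\]
The $\beta_t$ sum to $1/\delta$, so the final value of $\Psi_t$ is at most $2n\exp(-\nu/(8\delta))+3n\eta/\delta<\exp(-1)$. The final matrix $Y_t$ equals $G(\pi')/\delta$, and all its eigenvalues therefore exceed $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
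As long as all rounds are accurate, Lemmas~\ref{lem:halve} and~\ref{lem:valid} show that successive phases produce $\rho$-certificates with $\rho=\rho_0,\rho_0/2,\rho_0/4,\dots$. After $O(\Lambda)$ phases we have $\rho\le\delta\xi/8$, and \eqref{eq:rep} gives
\[
\|w^\star-Ef\|\le\xi/4+3\eta/\delta<\xi/2\ .
\]
The entries of $Ef$ that exceed $\xi/2$ are then exactly the positive entries of $w^\star$. This identifies $\calB$.

There are $O(k\Lambda)$ rounds in total. A suitable $L=O(\Lambda)$ makes all of them accurate with probability at least $9/10$. A round costs $O(\ell\Lambda^2)$ products with $H$, and each index added to $S$ costs $O(\ell\Lambda)$. The number of products with $A$ and $A^\top$ is thus $O(\kappa k\ell\Lambda^4)$, and we halt the algorithm if it exceeds this budget. Since $k\ell=O(\delta^{-5/6}\xi^{-2/3}+\delta^{-3/2})$ and $1/\delta=O(\chi^2\Lambda)$, this proves \eqref{eq:upper}.

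Finally, $\|B\|\le\lambda_{\max}$ and $\|B^{-1}\|\le\chi/\lambda_{\min}$. Apply (A1) to the spectrum of $B^\top B$, with $\eps/(2\chi)$ in place of $\eta$. With $O(\kappa\chi\ln(2\chi/\eps))$ products we obtain $x_\calB=(I-p(B^\top B))B^{-1}b$ and $y=(I-p(BB^\top))B^{-\top}c_\calB$. Put $x_\calN=0$ and $s=c-A^\top y$. The bound on $x$ is immediate. The bound on $s$ follows from \eqref{eq:chi}, because $s_\calB=p(B^\top B)c_\calB$ and $\|c\|\le\|s^\star\|$.
\end{proof}

\section{LP Sharpness Cannot Be Replaced by the Limiting Error Ratio}\label{sec:lower}

Our second main result shows that the exponent in Theorem~\ref{thm:upper} is the best possible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\bar c>0$ such that the following holds for every sufficiently small $\mu_0>0$. There is a distribution on LP instances that satisfy Assumption~\ref{ass} and
\[
\kappa=1\ ,\qquad \theta_p^\star,\ \theta_d^\star,\ D,\ \chi\le4\ ,\qquad\mu\ge\mu_0\ ,\qquad n=O(\mu_0^{-2/3})\ ,
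\]
on which every randomized algorithm using at most $\bar c\,\mu_0^{-2/3}/\ln^2(1/\mu_0)$ products finds $\calB$ with probability at most $1/10$. The same is true of finding $x$ with $\|x-x^\star\|\le\|x^\star\|/\ln(1/\mu_0)$.
\end{theorem}

We start from an ill-conditioned linear system whose solution is close to a lattice point. We encode the lattice point as a vertex of a cube, which turns the system into an LP with a well-conditioned optimal basis. The main work is to show that the lattice structure does not help the algorithm, even when the number of products is almost as large as the dimension. We do so by comparing with an unplanted model up to the first query that correlates strongly with the solution. This general strategy appears in \cite{SER} for spiked Gaussian matrices.

The auxiliary notation of Section~\ref{sec:upper} is not used here. Let $d$ be a sufficiently large integer, and set
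\[
c_0:=10^{-4},\qquad h:=\sqrt{c_0/\ln d},\qquad r:=h/4,\qquad\gamma:=\frac{c_0}{3d},\qquad\sigma:=d^{-5},\qquad\omega:=\frac{8\ln d}{d}\ ,
\]
\[
\calU:=\big\{u\in h\Z^d:\ d/2\le\|u\|^2\le2d,\ \ \|u\|_\infty\le3\sqrt{\ln d}\,\big\}\ .
\]
Draw $u\in\calU$ with probability proportional to $\exp(-\|u\|^2/2)$. Then draw $Q$ from the Haar measure on the orthogonal group, conditioned on $\|Qu-u\|\le r$. Draw $\zeta\sim N(0,\sigma^2I)$ independently, and let
\begin{equation}\label{eq:planted}
\bar b:=(1+\gamma)u-Qu+\zeta\ .
\end{equation}

\begin{proposition}\label{prop:planted}
There is an absolute constant $c_1>0$ with the following property. An algorithm that is given $\bar b$ and makes at most $c_1d/\ln d$ products with $Q$ or $Q^\top$ outputs $\hat u$ with $\|\hat u-u\|\le\|u\|/2$ with probability at most $2/d$.
\end{proposition}

\subsection{A lattice sum in the unplanted model}

It suffices to consider deterministic algorithms, and we may orthogonalize their queries. After $j$ queries the algorithm knows matrices $X=(x_1,\dots,x_j)$ and $Y=(y_1,\dots,y_j)$ with orthonormal columns and $QX=Y$. It then makes either a \emph{right query}, choosing a unit vector $x_{j+1}\perp X$ and receiving $y_{j+1}=Qx_{j+1}$, or a \emph{left query}, choosing a unit vector $y_{j+1}\perp Y$ and receiving $x_{j+1}=Q^\top y_{j+1}$. Write $\Pi_X:=I-XX^\top$ and $\Pi_Y:=I-YY^\top$.

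Let $\varphi$ denote the density of $N(0,\sigma^2I)$ in the dimension of its argument, and define
\[
g_{k,\lambda}(a):=\Big(\frac{\lambda}{2\pi}\Big)^{k/2}\exp(-\lambda a/2)\ ,\qquad \Phi_k(a):=\Gamma(k/2)\,\pi^{-k/2}a^{1-k/2}\ .
\]
We use four standard facts.
\begin{itemize}
\item[(B1)] If $Q$ is Haar distributed, then given the first $j$ answers it is uniform among the orthogonal matrices with $QX=Y$. This follows from invariance by induction on $j$; compare \cite[Theorem 3.1]{DEM}.
\item[(B2)] One coordinate of a uniform point on the sphere of squared radius $a$ in $\R^k$ has density
\[
t\mapsto\frac{\Phi_k(a)}{\Phi_{k-1}(a-t^2)}=C_k\,a^{-1/2}\Big(\frac{a-t^2}{a}\Big)^{(k-3)/2},\qquad C_k:=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\ .
\]
\item[(B3)] The ratio $g_{k,\lambda}/\Phi_k$ is the density of the squared norm of an $N(0,I_k/\lambda)$ vector. In particular, $g_{k,\lambda}\le\lambda\Phi_k$ for $k\ge2$.
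\item[(B4)] For every injective linear map $\mathcal L$ and every vector $t$,
\[
\sum_{z\in h\Z^d}\exp(-\|\mathcal Lz-t\|^2)\le\sum_{z\in h\Z^d}\exp(-\|\mathcal Lz\|^2)\ .
\]
Also $\sum_{z\in h\Z^d}h^dg_{d,\lambda}(\|z\|^2)=\big(\sum_{i\in\Z}\exp(-2\pi^2i^2/(\lambda h^2))\big)^d$, which lies in $[1,2]$ for $0<\lambda\le2/c_0$. Both statements follow from Poisson summation; see \cite{Ban}.
\end{itemize}

For $j$ queries, $k:=d-j$, and $z,z'\in\R^d$, define
\[
W_\lambda(z,z'):=h^d\,\varphi(Y^\top z'-X^\top z)\ g_{k,\lambda}\Big(\frac{\|\Pi_Xz\|^2+\|\Pi_Yz'\|^2}{2}\Big)\exp(-\omega\|z\|^2)\ .
\]

\begin{lemma}\label{lem:sum}
Let a deterministic algorithm make $j\le d/(5\ln d)$ queries to a Haar distributed $Q$, and let $0<\lambda\le5$. Then $\E\sum_{z\in h\Z^d}W_\lambda(z,(1+\gamma)z)=O(d^2)$.
\end{lemma}

\begin{proof}
For a given $z$ put $\xi_i:=x_i^\top z$ and $\eta_i:=(1+\gamma)y_i^\top z$, and let
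\[
\alpha_i:=\|z\|^2-\sum_{l\le i}\xi_l^2\ ,\qquad\beta_i:=(1+\gamma)^2\|z\|^2-\sum_{l\le i}\eta_l^2\ .
\]
Note that $\sigma^{-j}\le\exp(d)$ and $g_{k,\lambda}\le1$. The terms with $\|z\|>d$, or with $|\eta_i-\xi_i|>d\sigma$ for some $i$, therefore contribute at most
\[
\exp(d)\,d^{-4d}\sum_zh^d\exp(-\omega\|z\|^2/2)\le1\ ,
\]
by (B4). So we fix $z$ with $\|z\|\le d$, replace $\varphi(t)$ by $\tilde\varphi(t):=\varphi(t)\mathbf 1\{|t|\le d\sigma\}$, and claim that
\begin{equation}\label{eq:onez}
\E\Big[g_{k,\lambda}\Big(\frac{\alpha_j+\beta_j}2\Big)\prod_{i\le j}\tilde\varphi(\eta_i-\xi_i)\Big]\le O(1)\exp\Big(\frac{2\|z\|^2}{d}\Big)\,\Phi_d\big(\max\{\|z\|^2,2c_0d\}\big)\ .
\end{equation}

\emph{A supermartingale.} Let $\Delta:=(2\gamma+\gamma^2)\|z\|^2\le c_0\|z\|^2/d\le c_0d$, and let $S_i:=\alpha_i+\Delta+1/d$. As long as the first $i$ factors $\tilde\varphi$ are nonzero, we have $\sum_{l\le i}|\eta_l^2-\xi_l^2|\le3d^3\sigma\le1/d$, and so
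\[
S_i-2/d\le\beta_i\le S_i\ .
\]
Let $i_*$ be the first $i\ge0$ with $S_i<2c_0d$, or $i_*=j$ if there is none. For $1\le i\le i_*$, both $\alpha_{i-1}$ and $\beta_{i-1}$ are then at least $c_0d/2$.

At query $i$, one of $\xi_i,\eta_i$ is determined by the past and the other is random. Let $p_i$ be the conditional density of the random one at its realized value. By (B1) and (B2), $p_i=\Phi_{d-i+1}(a)/\Phi_{d-i}(a')$, where $(a,a')=(\beta_{i-1},\beta_i)$ for a right query and $(a,a')=(\alpha_{i-1},\alpha_i)$ for a left query. Each ratio $\tilde\varphi(\eta_i-\xi_i)/p_i$ has conditional mean at most $\int\varphi=1$. Hence
\[
\mathcal M:=\prod_{i\le i_*}\tilde\varphi(\eta_i-\xi_i)/p_i\quad\text{satisfies}\quad\E\mathcal M\le1\ ,
\]
where the product is taken to be zero as soon as one numerator vanishes.

\emph{A pathwise bound.} Consider a path on which all factors $\tilde\varphi$ are nonzero. For both query types and all $i\le i_*$,
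\[
\frac{a'}{a}\le\frac{S_i}{S_{i-1}}\big(1+O(d^{-2})\big)\ ,\qquad a^{-1/2}\le S_{i-1}^{-1/2}\exp\Big(\frac{\Delta+2/d}{c_0d}\Big)\ .
\]
Insert these into the second formula in (B2) and telescope. The result is
\[
\prod_{i\le i_*}p_i\le O(1)\exp(\|z\|^2/d)\,\frac{\Phi_d(S_0)}{\Phi_{d-i_*}(S_{i_*})}\ .
\]
It remains to bound $\mathcal R:=g_{k,\lambda}((\alpha_j+\beta_j)/2)\prod_{i>i_*}\tilde\varphi(\eta_i-\xi_i)$. There are two cases.
\begin{itemize}
\item If $S_{i_*}\ge2c_0d$, then $i_*=j$. Since $(\alpha_j+\beta_j)/2\ge S_j-\Delta-2/d$, fact (B3) gives $\mathcal R\le O(1)\exp(\|z\|^2/d)\,\Phi_{d-i_*}(S_{i_*})$.
\item If $S_{i_*}<2c_0d$, then Stirling's formula and $d-i_*\ge d/2$ give
\[
\mathcal R\le\exp(d)\le\big(8\pi\exp(1)c_0\big)^{-d/4}\le\Phi_{d-i_*}(2c_0d)\le\Phi_{d-i_*}(S_{i_*})\ .
\]
\end{itemize}
When $S_0\ge2c_0d$, these estimates prove \eqref{eq:onez}, since the random variable there equals $\mathcal M\,\mathcal R\prod_{i\le i_*}p_i$ and $S_0\ge\|z\|^2$. When $S_0<2c_0d$, we have $i_*=0$, and \eqref{eq:onez} follows from $\mathcal R\le\Phi_d(2c_0d)$.

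\emph{Summation over $z$.} We have the identity $\Phi_d(a)=(d-2)\int_0^\infty g_{d,\lambda'}(a)(\lambda')^{-2}\,\mathrm d\lambda'$. The integrand is proportional to a Gamma density with mean $(d-2)/a$. For $a\ge2c_0d$, Markov's inequality shows that at least half of the integral comes from $\lambda'\le1/c_0$. As $g_{d,\lambda'}$ is decreasing, it follows that for all $a\ge0$,
\[
\Phi_d(\max\{a,2c_0d\})\le2d\int_0^{1/c_0}g_{d,\lambda'}(a)(\lambda')^{-2}\,\mathrm d\lambda'\ .
\]
Multiply \eqref{eq:onez} by $h^d\exp(-\omega\|z\|^2)$ and sum over $z$. Since $\omega-2/d\ge1/(2d)$, fact (B4) bounds the total by
\[
O(d)\int_0^{1/c_0}\Big(\frac{\lambda'}{\lambda'+1/d}\Big)^{d/2}\frac{\mathrm d\lambda'}{(\lambda')^2}\le O(d)\int_0^\infty\frac{\mathrm d\lambda'}{(\lambda'+1/d)^2}=O(d^2)\ .\qedhere
\]
\end{proof}

\subsection{Hardness of the planted problem}

\begin{proof}[Proof of Proposition~\ref{prop:planted}]
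Let $\ell:=C_\star\sqrt{\ln d}$, where $C_\star$ is a large absolute constant. Add one last query so that $\hat u$ lies in the span of $X$. Choose $c_1$ so small that the total number $t$ of queries satisfies $t(\ell+1)^2\le d/4$ and $t\le d/(5\ln d)$. For $0\le j<t$, let $\calE_j$ be the event that
\[
\|\zeta\|\le d\sigma\ ,\qquad|x_i^\top u|\le\ell+1\ \text{ for all }i\le j\ ,\qquad|x_{j+1}^\top u|>\ell+1\ .
\]
If $\|\zeta\|\le d\sigma$ and no $\calE_j$ occurs, then $\|\hat u-u\|^2\ge\|u\|^2-d/4\ge\|u\|^2/2$. By Markov's inequality, $\Pr(\|\zeta\|>d\sigma)\le1/d$. So it suffices to prove $\Pr(\calE_j)\le d^{-2}$.

Fix $j$, let $k:=d-j$, and let $X$ and $Y$ hold the first $j$ queries. We write $\lesssim$ for an inequality that holds up to a factor $d^C$, where $C$ is absolute and does not depend on $C_\star$.

\emph{Step 1: change of measure.} Consider the discrete Gaussian on all of $h\Z^d$. Its coordinates are independent, satisfy $\E\exp(su_i)\le\exp(s^2/2)$ by (B4), and have variance $1+o(1)$. It therefore gives $\calU$ probability at least $1/2$. By (B4) and (B3), each $u\in\calU$ is drawn with probability at most $2h^d\Phi_d(\|u\|^2)$.

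Let $\operatorname{vol}_d(r)$ denote the volume of a $d$-dimensional ball of radius $r$. The sphere of radius $\|u\|$ has area $2\|u\|/\Phi_d(\|u\|^2)$. Its cap of points within distance $r$ of $u$ projects onto a $(d-1)$-dimensional ball of radius $r(1-r^2/(4\|u\|^2))^{1/2}$. So the cap has area at least $\operatorname{vol}_{d-1}(r)/2\ge\operatorname{vol}_d(r)$. Consequently,
\[
\frac{\Pr(u)}{\Pr_{\mathrm{Haar}}(\|Qu-u\|\le r)}\lesssim\frac{h^d}{\operatorname{vol}_d(r)}\ .
\]
Next, $\|(1+\gamma)u-Qu\|^2=(1+\gamma)\|u-Qu\|^2+\gamma^2\|u\|^2$. On $\calE_j$ this gives
\[
\|\bar b\|\le r_1:=\big((1+\gamma)r^2+2d\gamma^2\big)^{1/2}+d\sigma\ .
\]
We have $(r_1/r)^d\lesssim1$, because $d\gamma=O(1)$ and $r^{-2}=O(\ln d)$. Put $v:=(1+\gamma)u-\bar b$, so that $\zeta=Qu-v$. We conclude that
\begin{equation}\label{eq:change}
\Pr(\calE_j)\lesssim\E_0\sum_{u\in\calU}h^d\,\varphi(v-Qu)\,\mathbf 1_{\calE_j}\ .
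\end{equation}
Here $\E_0$ refers to the unplanted model, in which $Q$ is Haar distributed and $\bar b$ is independent of $Q$ and uniform in the ball of radius $r_1$.

\emph{Step 2: averaging over the unexplored part of $Q$.} Let $\alpha:=\|\Pi_Xu\|^2$ and $\beta:=\|\Pi_Yv\|^2$. Since $\Pi_YQ=Q\Pi_X$, the event $\calE_j$ implies
\begin{equation}\label{eq:typical}
d/4\le\alpha\le2d\ ,\qquad|\sqrt\alpha-\sqrt\beta|\le d\sigma\ ,
\end{equation}
as well as
\begin{equation}\label{eq:exit}
|x_{j+1}^\top u|>\ell\ \text{ if query $j+1$ is right,}\qquad|y_{j+1}^\top v|>\ell\ \text{ if it is left.}
\end{equation}
We replace $\calE_j$ in \eqref{eq:change} by these two conditions. They depend only on $u$, $\bar b$ and the first $j$ answers.

Given those answers, $\Pi_YQu$ is uniform on a sphere of squared radius $\alpha$ in dimension $k$, by (B1). Let $s$ be the cosine of its angle with $\Pi_Yv$. Then $\|\Pi_Y(v-Qu)\|^2\ge2\sqrt{\alpha\beta}\,(1-s)$, and by (B2) the density of $s$ is at most $C_k(2(1-s))^{(k-3)/2}$. The conditional mean of $\varphi(v-Qu)$ is therefore at most $\varphi(Y^\top v-X^\top u)$ times
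\[
(2\pi\sigma^2)^{-k/2}\,C_k\,2^{(k-3)/2}\,\Gamma\Big(\frac{k-1}2\Big)\Big(\frac{\sigma^2}{\sqrt{\alpha\beta}}\Big)^{(k-1)/2}\le\frac1\sigma\Phi_k(\sqrt{\alpha\beta})\le\frac2\sigma\Phi_k\Big(\frac{\alpha+\beta}2\Big)\ ,
\]
where we used \eqref{eq:typical}.

Put $a:=(\alpha+\beta)/2$ and $\lambda:=k/\lceil a\rceil$. Then $\lambda$ belongs to a fixed set of at most $3d$ numbers in $[1/3,5]$. By (B3) and Stirling's formula, $\Phi_k(a)\lesssim g_{k,\lambda}(a)$. Also $\exp(-\omega\|u\|^2)\ge d^{-16}$ on $\calU$. Hence
\begin{equation}\label{eq:major}
\Pr(\calE_j)\lesssim\sum_\lambda\E_0\sum_{u\in h\Z^d}W_\lambda\big(u,(1+\gamma)u-\bar b\big)\,\mathbf 1\{\text{\eqref{eq:exit} holds}\}\ .
\end{equation}

\emph{Step 3: removing the shifts.} Suppose that query $j+1$ is right. If $\pm x_{j+1}^\top u>\ell$, then
\[
\|\Pi_Xu\|^2\ge\ell^2+\|\Pi_Xu\mp\ell x_{j+1}\|^2\ .
\]
For a left query the same holds with $\Pi_Yv$ and $y_{j+1}$. Insert this into $W_\lambda$. For each sign, the inner sum in \eqref{eq:major} is then at most $\exp(-\lambda\ell^2/4)$ times a shifted Gaussian sum over $h\Z^d$. Its shift involves only $\bar b$, $X$, $Y$ and the next query vector, and its unshifted version is $\sum_zW_\lambda(z,(1+\gamma)z)$. Apply (B4), and then Lemma~\ref{lem:sum} for each fixed $\bar b$. We obtain
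\[
\Pr(\calE_j)\lesssim\exp(-\ell^2/12)=d^{-C_\star^2/12}\ .
\]
For $C_\star$ large enough, this gives $\Pr(\calE_j)\le d^{-2}$.
\end{proof}

\subsection{Encoding the planted problem as an LP}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $(u,Q,\zeta)$ as above, conditioned on $\|\zeta\|\le d\sigma$. This at most doubles the probability in Proposition~\ref{prop:planted}. Let $\tilde b:=(I+Q^\top)\bar b/2$. From $Q-Q^\top=(I+Q^\top)(Q-I)$ and \eqref{eq:planted} we get
\begin{equation}\label{eq:system}
\big\|\tfrac12(Q-Q^\top)u+\tilde b-\gamma u\big\|\le\gamma r/2+d\sigma\le\gamma h/4\ .
\end{equation}

\emph{The cube.} Let $M:=\lceil3\sqrt{\ln d}/h\rceil=O(\ln d)$ and $N:=2Md$. Index $\R^N$ by the pairs $(i,j)$ with $1\le i\le d$ and $j\in\{\pm\frac12,\pm\frac32,\dots,\pm(M-\frac12)\}$. Define
\[
p^\star_{ij}:=\operatorname{sign}(u_i-hj)\ ,\qquad\text{so that}\qquad u_i=\frac h2\sum_jp^\star_{ij}\ .
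\]
Let $R\in\R^{d\times N}$ be given by $(Rp)_i:=(2M)^{-1/2}\sum_jp_{ij}$. Then $RR^\top=I$, so $\hat Q:=I+R^\top(Q-I)R$ is orthogonal. Put
\[
S:=\frac{\hat Q-\hat Q^\top}2\ ,\qquad C:=\frac{\hat Q+\hat Q^\top}2\ ,\qquad f_{ij}:=\frac{\tilde b_i-\gamma hj}{Mh}\ ,\qquad t^\star:=Sp^\star+f\ .
\]
We have $(Sp^\star)_{ij}=((Q-Q^\top)u)_i/(2Mh)$. By \eqref{eq:system}, $Mh\,t^\star_{ij}$ is within $\gamma h/4$ of $\gamma(u_i-hj)$. Since $h/2\le|u_i-hj|\le2Mh$, it follows that
\begin{equation}\label{eq:margin}
\frac{\gamma}{4M}\le p^\star_{ij}t^\star_{ij}\le3\gamma\qquad\text{for all }i,j\ .
\end{equation}
Also $\|Cp^\star\|_\infty\le1+r/(Mh)\le5/4$.

\emph{The LP.} With variables $p^+,p^-,t^+,t^-,t^0\in\R^N_+$, consider
\[
\begin{aligned}
\min\quad&e^\top(t^++t^-+4t^0)-f^\top(p^+-p^-)\\
\text{s.t.}\quad&\sqrt2\,(p^++p^-)=\sqrt2\,e\ ,\\
&t^+-t^-+\sqrt2\,Ct^0-S(p^+-p^-)=f\ .
\end{aligned}
\]
Because $SS^\top+CC^\top=I$, the constraint matrix satisfies $AA^\top=4I$. Thus $\kappa=1$, and projecting the cost vector onto $\operatorname{Null}(A)$ takes two products. This projection changes neither $x^\star$ nor $s^\star$.

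Let $p^\pm$ and $t^\pm$ be the positive and negative parts of $p^\star$ and $t^\star$, and let $t^0=0$. This point is feasible. The multipliers $(-|t^\star|/\sqrt2,\ p^\star)$ give the dual slacks
\[
|t^\star|\mp t^\star\ \text{ for }p^\pm\ ,\qquad e\mp p^\star\ \text{ for }t^\pm\ ,\qquad4e-\sqrt2\,Cp^\star\ \text{ for }t^0\ .
\]
By \eqref{eq:margin}, these solutions are nonnegative and strictly complementary, with all positive entries in $[\gamma/(4M),6]$. With $\Sigma:=\diag(p^\star)$, the columns in the primal support form the matrix
\[
B=\begin{pmatrix}\sqrt2I&0\\-S\Sigma&\Sigma\end{pmatrix},\qquad\text{with}\qquad B^{-1}=\begin{pmatrix}I/\sqrt2&0\\\Sigma S\Sigma/\sqrt2&\Sigma\end{pmatrix}.
\]
Hence both solutions are the unique optima, and $\chi\le\|B^{-1}\|\|A\|\le4$. Moreover $\|q\|\le\|x^\star\|=O(\sqrt N)$ and $\|c\|\le\|s^\star\|=O(\sqrt N)$. Lemma~\ref{lem:measures} now gives $\theta_p^\star,\theta_d^\star,D\le4$ and
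\[
\mu=\Omega\Big(\frac{\gamma}{M\sqrt N}\Big)\ ,\qquad\text{that is,}\qquad\mu\ge c_2(d\ln d)^{-3/2}
\]
for an absolute constant $c_2>0$. Choose the largest $d$ for which the last expression is at least $\mu_0$. Then $n=5N=\Theta(\mu_0^{-2/3})$ and $d/\ln d=\Theta(\mu_0^{-2/3}/\ln^2(1/\mu_0))$.

\emph{The reduction.} Given $\bar b$, the vectors $b$ and $c$ can be formed with $O(1)$ products with $Q$ or $Q^\top$. Each product with $A$ or $A^\top$ takes two. The optimal basis determines $p^\star$, and therefore $u$. Likewise, if $\|x-x^\star\|\le\|x^\star\|/\ln(1/\mu_0)$, define $\hat u_i:=\frac h2\sum_j(p^+_{ij}-p^-_{ij})$ from the entries of $x$. Then
\[
\|\hat u-u\|\le h\sqrt M\,\|x-x^\star\|=O\big(\sqrt{d/\ln d}\,\big)<\|u\|/2\ .
\]
In both cases, Proposition~\ref{prop:planted} bounds the success probability by $4/d\le1/10$ when $\bar c$ is small enough.
\end{proof}

\section{Complexity Implications for Restarted PDHG}\label{sec:pdhg}

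Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the dependence on LP sharpness.

\begin{corollary}\label{cor:tight}
Fix $\bar\kappa\ge1$ and $\bar\chi\ge4$. Consider the instances that satisfy Assumption~\ref{ass}, have singular values in $[1,\bar\kappa]$, and have $\chi\le\bar\chi$ and $\mu\ge\mu_0$. Let $\mathcal T(\mu_0)$ be the least number of products with which a randomized algorithm finds the optimal basis of every such instance with probability at least $2/3$. Then, for all sufficiently small $\mu_0$,
\[
\bar c\,\frac{\mu_0^{-2/3}}{\ln^2(1/\mu_0)}\ \le\ \mathcal T(\mu_0)\ \le\ C(\bar\kappa,\bar\chi)\,\mu_0^{-2/3}\ln^6(1/\mu_0)\ .
\]
\end{corollary}

On this class, the bound of \cite{XFguarantees} for restarted PDHG has order $1/\mu$ outside the logarithm. The following example shows that this order reflects the method and not just its analysis. For $t\in(0,1)$, consider
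\[
\min\ tx_2+x_3+x_4\quad\text{s.t.}\quad x_1+x_2=1,\quad x_3-x_4=t,\quad x\ge0\ .
\]
Here $x^\star=(1,0,t,0)$, $s^\star=(0,t,0,2)$, $\kappa=1$ and $\chi=\sqrt2$, and $\mu=\Theta(t)$ by Lemma~\ref{lem:measures}. Starting from the origin, PDHG iterates
\[
x'=\max\{x-\tau(c-A^\top y),\,0\}\ ,\qquad y'=y+\sigma\big(b-A(2x'-x)\big)\ ,
\]
with fixed step-sizes satisfying $\tau\sigma\le\|A\|^{-2}$, so that $\min\{\tau,\sigma\}<1$. By induction, after $k$ steps we have $x_1-x_2\le k\tau t$. If $k\sigma t\le1$, we also have $x_3=x_4=0$ and $0\le y_2\le k\sigma t$. Restarting from averages preserves these relations, and projecting $c$ does not affect them. For $k\le1/(2t)$, therefore, either $x_1-x_2\le1/2$ or $s_3=1-y_2\ge1/2$. So restarted PDHG needs $\Omega(1/\mu)$ iterations to come within a small constant distance of $(x^\star,s^\star)$, for every step-size ratio. It is not an optimal method on the class in Corollary~\ref{cor:tight}.

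Theorem~\ref{thm:lower} limits what any modification of PDHG can achieve. No matrix-vector algorithm has a bound that is polylogarithmic in $n$, $1/\mu$ and $1/\eps$, however the bound depends on $\kappa,\theta_p^\star,\theta_d^\star,D$ and $\chi$. This remains true for methods that project exactly onto $V_p$ and $V_d$, because on the hard instances a projection costs two products. On those same instances, $O(\ln(2/\eps))$ products suffice once the basis is known. The slow identification stage analyzed for PDHG in \cite{LY,Xiong} is therefore present, in the worst case, for every method in this model.

Two questions remain open. The bound \eqref{eq:upper} improves on the order $\kappa D/\mu$ only when $\chi$ is below roughly $(D/\mu)^{1/5}$, and we do not know the optimal joint dependence on $\chi$ and $\mu$. We also do not know whether the exponent $2/3$ can be attained with iterations as cheap as those of PDHG.

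\end{document}
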